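\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}

\begin{document}

\title{Path Loss as Dimension: ETH-Tight Exponents for Fractional and Few-Slot Link Scheduling with an SINR Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to compute shortest link schedules under the physical interference model when the SINR threshold may be missed by a factor $1+\delta$. Let $\kappa>1$ be the path-loss exponent. Consider $n$ links in an \emph{arbitrary} metric space, with arbitrary lengths and noise, and with prescribed or adjustable powers. We compute a schedule no longer than the optimum $T$ for the exact threshold in time $2^{\tO(\delta^{-3}T^{1/\kappa}n^{1-1/\kappa})}$. In $\mathbb R^d$, $d\ge2$, time $2^{\tO(T^{1/d}n^{1-1/d})}$ also suffices. Here $\tO$ hides factors polylogarithmic in the input length and in $1/\delta$. For fractional demands the same bounds hold without the factor involving $T$. Under the Exponential Time Hypothesis (ETH), the resulting exponent $1-1/\min\{\kappa,d\}$ is optimal at a small constant tolerance, both for two slots and for fractional demands. With zero tolerance, ETH rules out time $2^{o(n)}$. The main tool is a separator theorem for cumulative interference that needs no bound on the dimension of the space.
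\end{abstract}

\section{Introduction}

Link scheduling decides which transmissions in a wireless network share a time-slot. Under the physical interference model, a transmission succeeds when its signal to interference-plus-noise ratio (SINR) reaches a threshold, so every sender affects every receiver.

Xu, Cao and Li \cite{xcl} studied Minimum Length Link Scheduling (ML$^2$S) and its fractional version (FML$^2$S) in this model. They gave approximation algorithms. For optimal schedules they proposed an integer program with cover inequalities, without a bound on its running time. To our knowledge, no worst-case bound of the form $2^{o(n)}$ is known for optimal schedules of $n$ links, even for two slots in the plane and with a slightly relaxed threshold.

Graph-based models are better understood. Unit disk graphs have small separators, and can be colored with $T$ colors in time $2^{O(\sqrt{nT}\log n)}$ \cite{biro}. This argument does not transfer directly, because deleting links never stops the remaining links from interacting. In fact the exact SINR problem has no subexponential algorithm under ETH (Theorem~\ref{thm:exact}). However, that proof resolves the threshold to exponentially fine precision. We therefore allow a \emph{tolerance} $\delta$: the schedule may miss the threshold by a factor $1+\delta$, but it may not be longer than the true optimum.

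Our algorithm covers the following power settings.

\textbf{Linear Power:} The power of a link is proportional to its length raised to the path-loss exponent $\kappa$.

\textbf{Uniform Power:} All links use the same power.

\textbf{Arbitrary Power:} Each link has its own prescribed power, or its own interval from which the scheduler chooses.

We determine the exponent of the running time. For $\kappa>1$, we solve ML$^2$S with tolerance $\delta$ deterministically in time
\[
\begin{array}{ll}
2^{\tO(\delta^{-3}\OPT^{1/\kappa}n^{1-1/\kappa})}&\text{in every metric space,}\\[3pt]
2^{\tO(\OPT^{1/d}n^{1-1/d})}&\text{in }\mathbb R^d,\ d\ge2.
\end{array}
\]
FML$^2$S is solved within the same bounds without the factor involving $\OPT$. No assumption on length spread or density is made.

Under ETH, the exponent $1-1/\min\{\kappa,d\}$ cannot be lowered for any $\kappa>1$, any $d\ge2$ and any threshold, even for two slots, uniform power and $\delta=1/20$. The lower bound also holds for fractional demands with two power levels. For $\kappa\ge2$ and a smaller constant tolerance, it holds for linear power as well.

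For a fixed number of slots and a small fixed tolerance, the exponent is thus $1/2$ in the planar setting of \cite{xcl}. With free-space loss ($\kappa=2$) it is still $1/2$ in three dimensions, where unit ball graphs have exponent $2/3$, and it is at most $1/2$ in every metric space.

The reason why $\kappa$ acts as a dimension is short. Cut the network at a random distance from a suitable set. A sender with a share $p$ of the suitably normalized power of its slot matters individually across the cut only if it lies within relative distance about $p^{1/\kappa}$ of the cut. The shares in a slot sum to one, so H\"older's inequality bounds the expected number of such senders. The other senders can be replaced by a small weighted sample.

Section~\ref{sec:model} defines the problems and states the lower bounds. Section~\ref{sec:sep} proves the separator theorem. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:frac} treats fractional demands. Section~\ref{sec:review} reviews earlier work and Section~\ref{sec:concl} concludes.

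\section{Network Model}\label{sec:model}

There are $n$ links. Link $i$ has sender $s_i$ and receiver $r_i$. These $2n$ \emph{nodes} are distinct points of a metric space, given by rational distances or by rational coordinates in $\mathbb R^d$. We write $\|uv\|$ for distance and $B(o,R)$ for a closed ball.

The path-loss exponent $\kappa>1$ and the threshold $\sigma>0$ are rational constants, and $d\ge2$ is constant. Hidden constants may depend on these three. The noise is $\xi\ge0$. Link $i$ has a power range $[P_i^-,P_i^+]$ with $P_i^->0$, which is a single point when powers are prescribed. Let $N\ge n$ be the input length, so all distances and powers lie between $2^{-O(N)}$ and $2^{O(N)}$. Throughout, $0<\delta\le1$, and $\tO$ hides factors polynomial in $\log(N/\delta)$.

A \emph{$T$-slot assignment} picks some of the links and gives each picked link $j$ a slot in $\{1,\dots,T\}$ and a power $P_j$ in its range. For a receiver $x$ and a slot $\tau$, let
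\[
f_j(x)=P_j\|s_jx\|^{-\kappa},\qquad F_\tau(x)=\sum_{j\text{ in slot }\tau}f_j(x).
\]
The total $F_\tau$ includes the wanted signal. Hence a link $i$ in slot $\tau$ has SINR at least $\sigma$ exactly when
\begin{equation}\label{eq:sinr}
F_\tau(r_i)+\xi\le(1+1/\sigma)\,f_i(r_i).
\end{equation}
The assignment is \emph{feasible} if \eqref{eq:sinr} holds for all picked links. It is \emph{$\delta$-feasible} if this is true with $\sigma/(1+\delta)$ in place of $\sigma$. A set of links is \emph{independent} (\emph{$\delta$-independent}) if, with some allowed powers, it forms a feasible ($\delta$-feasible) one-slot assignment. We assume that each single link is independent.

\textbf{ML$^2$S} asks for the least number $\OPT$ of slots in a feasible assignment that picks every link. In \textbf{FML$^2$S}, link $i$ has a rational demand $a_i\ge0$. One seeks durations $\gamma_I\ge0$ for independent sets $I$, with $\sum_{I\ni i}\gamma_I=a_i$, that minimize the length $\sum_I\gamma_I$. To \emph{solve either problem with tolerance $\delta$} is to return a $\delta$-feasible schedule that is no longer than the shortest feasible one.

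\medskip
\textbf{Lower bounds:} We use ETH in the form that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ \cite{ipz}. The next two theorems are proved in the appendix.

\begin{theorem}\label{thm:lower}
Assume ETH. Fix $\kappa>1$, $\sigma>0$, $d\ge2$ and $0<\beta<1-1/\min\{\kappa,d\}$. Consider links in $\mathbb R^d$ whose coordinates have $O(\log n)$ bits. In each case below, no algorithm with running time $2^{O(n^\beta)}$ distinguishes instances that have a feasible two-slot schedule from instances that have no $\delta$-feasible two-slot schedule:
\begin{enumerate}
\item[(a)] two prescribed power levels, no noise, $\delta=1/20$;
\item[(b)] uniform power, no noise, $\delta=1/20$;
\item[(c)] $\kappa\ge2$, linear power, and suitable constants $\xi,\delta>0$.
\end{enumerate}
In (a) and (c), this holds even if the latter instances have no $\delta$-feasible fractional schedule of length at most two for unit demands.
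\end{theorem}

Taking $d\ge\kappa$ gives the lower bound $1-1/\kappa$ on the exponent for general metrics.

\begin{theorem}\label{thm:exact}
Assume ETH. For links on a line with prescribed powers, no algorithm decides whether $\OPT\le2$ in time $2^{o(n)}N^{O(1)}$.
\end{theorem}

\section{Separating the Interference}\label{sec:sep}

\subsection{Admissible Cuts}

A \emph{region} is a set of nodes. Let $L=\lceil\log_2 2n\rceil+2$. We first build a short list of balanced cuts of a region by ball growing \cite{lr}. The list does not depend on any schedule.

\begin{lemma}\label{lem:cut}
For a region $W$ with $w\ge2$ nodes, one can compute in polynomial time $o\in W$, $R>0$ and $Z\subseteq W\cap B(o,R)$ such that $|Z|\ge w/12$ and at least $w/12$ nodes of $W$ are at distance more than $R/L$ from $Z$.
\end{lemma}

\begin{proof}
Let $B(o,R)$ be a smallest ball centered in $W$ that contains more than $w/2$ nodes of $W$. Then $R>0$. Put $\rho=R/L$, and process the nodes of $W\cap B(o,R)$ as follows.

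Take a remaining node $u$ and the least $i\ge0$ for which $B(u,(i+1)\rho)$ has at most twice as many remaining nodes as $B(u,i\rho)$. Call the remaining nodes of the smaller ball a \emph{kernel}, and delete those of the larger ball. We have $i\le\log_2w$, so $(i+1)\rho<R$. When no node remains, the kernels are pairwise more than $\rho$ apart and hold more than $w/4$ nodes in total.

If some kernel has at least $w/12$ nodes, let it be $Z$. Its $\rho$-neighborhood lies in a ball of radius less than $R$, which has at most $w/2$ nodes. Otherwise let $Z$ be a union of kernels with between $w/12$ and $w/6$ nodes. The other kernels then hold at least $w/12$ nodes.
\end{proof}

Fix one such triple $(o,R,Z)$ for each region. Each $t\in(0,R/L]$ defines an \emph{admissible cut}
\[
W_1=\{x\in W:\|xZ\|\le t\},\qquad W_2=W\setminus W_1,
\]
where $\|xZ\|$ is the distance from $x$ to $Z$. There are at most $2n$ such cuts. Each side has at most $11|W|/12$ nodes, and $W_1\subseteq B(o,2R)$.

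The \emph{margin} of a node $s$ is
\[
\mu(s)=\min\bigl\{1,\ \bigl|\|sZ\|-t\bigr|/R\bigr\}.
\]
For $s$ and $x$ on opposite sides, the triangle inequality gives
\begin{equation}\label{eq:margin}
\|sx\|\ge\mu(s)R.
\end{equation}
If $t$ is uniformly random, then for every $y>0$
\begin{equation}\label{eq:prob}
\Pr[\mu(s)<y]\le2Ly.
\end{equation}
In particular, all margins are positive with probability one.

Let $D(x)=R+\|ox\|$. A \emph{sketch of size $m$} for $W$ is a tuple $(U_1,\dots,U_T)$ of functions on receivers. Each $U_\tau$ is a nonnegative combination of the functions $\|s_jx\|^{-\kappa}$ and of $D(x)^{-\kappa}$, and the $T$ combinations have at most $m$ terms in total.

For $0<\eps\le1$ and $1\le T\le k$, put
\begin{equation}\label{eq:m}
m=\begin{cases}
C\eps^{-3}L^2\,T^{1/\kappa}k^{1-1/\kappa}&\text{in any metric},\\
CL\log^d(2/\eps)\,T^{1/d}k^{1-1/d}&\text{in }\mathbb R^d,
\end{cases}
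\end{equation}
where $C$ is a sufficiently large constant.

\begin{theorem}\label{thm:sep}
Fix a feasible $T$-slot assignment with at most $k$ links, and a region $W$ with at least two nodes. There is an admissible cut of $W$ and, for each picked link $j$ with $s_j\in W$, a function $f_j^+\ge f_j$ on the receivers on the side opposite to $s_j$, such that:
\begin{enumerate}
\item[(S1)] At most $m$ picked links have one end on each side.
\item[(S2)] For each receiver $x\in W$ and slot $\tau$, the sum of $f_j^+(x)-f_j(x)$ over the senders of slot $\tau$ opposite to $x$ is at most $\eps F_\tau(x)$.
\item[(S3)] Let $J$ be any set of picked links whose senders lie on one side, and let $\Phi_\tau$ be the sum of $f_j^+$ over the $j\in J$ in slot $\tau$. Some sketch of size $m$ satisfies $\Phi_\tau\le U_\tau\le(1+\eps)\Phi_\tau$ for all $\tau$, at all receivers on the other side.
\end{enumerate}
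\end{theorem}

Property (S3) covers every subset $J$ and every receiver, picked or not. The recursion will split each side into many parts, and each part needs a sketch with small \emph{relative} error. Padding $f_j$ to $f_j^+$ makes this possible.

\subsection{Proof for Arbitrary Metrics}

We need a simple form of sensitivity sampling \cite{ls}.

\begin{lemma}\label{lem:sample}
Let $\varphi=\sum_j\varphi_j$ be positive on a set of at most $n$ points, with $0\le\varphi_j\le u_j\varphi$. Put $u=\sum_ju_j$. Some nonnegative combination $\psi$ of $O(u\eps^{-2}L)$ of the $\varphi_j$ satisfies $\varphi\le\psi\le(1+\eps)\varphi$.
\end{lemma}

\begin{proof}
Draw $q$ indices independently, taking $j$ with probability $u_j/u$, and average the functions $(u/u_j)\varphi_j$. At a fixed point, the variable $\varphi_j/(u_j\varphi)$ lies in $[0,1]$ and has mean $1/u$. By the Chernoff bound, the relative error exceeds $\eps/3$ with probability at most $2\exp(-\eps^2q/(27u))$. Thus $q=O(u\eps^{-2}L)$ suffices for all points at once. Divide the average by $1-\eps/3$.
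\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep} for the first value of $m$]
Distances across the cut nearly factor. For all nodes $s,x$,
\begin{equation}\label{eq:up}
\|sx\|\le\|os\|+\|ox\|\le D(s)D(x)/R.
\end{equation}
If $s$ and $x$ are on opposite sides, one of them has $D\le3R$, and the other has $D\le3R+\|sx\|$. With \eqref{eq:margin} this gives
\begin{equation}\label{eq:low}
D(s)D(x)/R\le9R+3\|sx\|\le12\|sx\|/\mu(s).
\end{equation}

Let $S_\tau$ be the set of links in slot $\tau$ whose senders lie in $W$, on either side. We ignore slots for which this set is empty. For $j\in S_\tau$ put
\begin{align*}
Q_\tau&=\sum_{i\in S_\tau}P_iD(s_i)^{-\kappa},&p_j&=P_jD(s_j)^{-\kappa}/Q_\tau,\\
G_\tau(x)&=Q_\tau R^\kappa D(x)^{-\kappa},&\theta_j&=p_j\bigl(12/\mu(s_j)\bigr)^\kappa.
\end{align*}
Only $\theta_j$ depends on $t$. By \eqref{eq:up} and \eqref{eq:low},
\begin{equation}\label{eq:dom}
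G_\tau(x)\le F_\tau(x),\qquad f_j(x)\le\theta_jG_\tau(x).
\end{equation}
The first inequality holds at every receiver, and the second at every receiver opposite to $s_j$.

Let $\bt_j=\min\{1,\theta_j\}$ and $\Theta_\tau=\sum_{j\in S_\tau}\bt_j$. Since $\bt_j\ge p_j$, we have $\Theta_\tau\ge1$. For uniformly random $t$, \eqref{eq:prob} gives
\[
\mathbb E\,\bt_j\le\int_0^1 24L\,(p_j/z)^{1/\kappa}\,dz=\frac{24\kappa L}{\kappa-1}\,p_j^{1/\kappa}.
\]
There are at most $k$ numbers $p_j$, and their sum is at most $T$. By H\"older's inequality, some $t$ with all margins positive satisfies
\begin{equation}\label{eq:theta}
\sum_\tau\Theta_\tau=O\bigl(L\,T^{1/\kappa}k^{1-1/\kappa}\bigr).
\end{equation}
Fix this cut.

If $j\in S_\tau$ has one end on each side, then \eqref{eq:sinr} and \eqref{eq:dom} at $x=r_j$ give $\bt_j\ge\sigma/(1+\sigma)$. So \eqref{eq:theta} implies (S1).

For $j\in S_\tau$ define
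\[
f_j^+=f_j+\eps\,(\bt_j/\Theta_\tau)\,G_\tau.
\]
Then (S2) follows from $G_\tau\le F_\tau$.

For (S3), consider a slot with $J_\tau=J\cap S_\tau$ nonempty. We have
\[
\Phi_\tau=\omega G_\tau+\sum_{j\in J_\tau}f_j,\qquad
\omega=\frac{\eps}{\Theta_\tau}\sum_{j\in J_\tau}\bt_j\le1.
\]
Each $j\in J_\tau$ satisfies $f_j\le(\bt_j/\omega)\Phi_\tau$ on the other side. For $\theta_j\le1$ this follows from \eqref{eq:dom} and $\omega G_\tau\le\Phi_\tau$. For $\theta_j>1$ it follows from $f_j\le\Phi_\tau$ and $\omega\le1$.

Apply Lemma~\ref{lem:sample}, using the bound $1$ for the term $\omega G_\tau$. Here $u=\Theta_\tau/\eps+1\le2\Theta_\tau/\eps$, so slot $\tau$ needs $O(\eps^{-3}L\Theta_\tau)$ terms. Summing over the slots with \eqref{eq:theta} proves (S3).
\end{proof}

\subsection{Proof for Euclidean Space}

In $\mathbb R^d$ no padding is needed, and a series expansion replaces sampling.

\begin{proof}[Proof of Theorem~\ref{thm:sep} for the second value of $m$]
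Take $f_j^+=f_j$, so (S2) is trivial. We partition the picked senders in $W$ into groups.

In each slot, the senders outside $B(o,10R)$ form one \emph{far group}. They all lie in $W_2$. For any other sender $s$, let $h$ be the least integer with $5\sqrt d\,2^{-h}\le\mu(s)$. Then $h\ge1$. Assign $s$ to its cube in a fixed grid of side $R2^{-h}$. Senders with the same slot, side, level $h$ and cube form a \emph{near group}.

At level $h$, at most $\min\{k,O(T2^{hd})\}$ pairs of a slot and a cube contain a picked sender from $B(o,10R)$. Such a pair yields at most two groups, and only if it has a sender with margin below $10\sqrt d\,2^{-h}$. Margins within a cube differ by at most $\sqrt d\,2^{-h}$, so by \eqref{eq:prob} this has probability $O(L2^{-h})$. The expected number of groups is therefore at most
\[
T+O(L)\sum_{h\ge1}2^{-h}\min\{k,T2^{hd}\}.
\]
Splitting the sum at $2^{hd}=k/T$ bounds it by $O(LT^{1/d}k^{1-1/d})$. Fix a cut with positive margins that attains this bound.

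Let $s_j$ belong to a group and let $x$ be an opposite receiver. We can write $\|s_jx\|=|v-u|$ with $|u|\le|v|/5$, as follows.
\begin{itemize}
\item In a near group, fix a member $c$ and take $u=s_j-c$ and $v=x-c$. The bound follows from \eqref{eq:margin}.
\item In a far group, take $u=x-o$ and $v=s_j-o$. The bound follows from $W_1\subseteq B(o,2R)$.
\end{itemize}

Put $q_j=P_j$ in a near group and $q_j=P_j\|s_jo\|^{-\kappa}$ in a far group. Within a group, the numbers $f_j(x)/q_j$ differ by a factor of at most $(3/2)^\kappa$. If link $j$ crosses the cut, then \eqref{eq:sinr} at $x=r_j$ shows that $q_j$ is at least a constant fraction of its group's total. So each group has $O(1)$ crossing links, which proves (S1).

For (S3), write
\[
|v-u|^{-\kappa}=|v|^{-\kappa}(1+z)^{-\kappa/2},\qquad z=\frac{|u|^2-2u\cdot v}{|v|^2}.
\]
Here $|z|<1/2$. Truncate the binomial series at degree $p=O(\log(2/\eps))$. This approximates $f_j$ within relative error $\eps/8$ by a function $\tilde f_j$ that is a polynomial of degree at most $2p$ in $u$. For either kind of group, its functions $\tilde f_j$ of $x$ therefore span a space of dimension at most $(2p+1)^d$.

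By Carath\'eodory's theorem for cones, the sum of the $\tilde f_j$ over the members of $J$ in one group is a nonnegative combination of at most $(2p+1)^d$ of them. Use the same coefficients on the $f_j$, and multiply by $(1+\eps/8)/(1-\eps/8)$. The result lies between the true sum and $1+\eps$ times that sum. Adding over the groups proves (S3).
\end{proof}

\section{Scheduling with Arbitrary Powers}\label{sec:alg}

We solve a more general problem. Each link has a nonnegative value, and integers $1\le T\le k\le n$ are given. We seek a $\delta$-feasible $T$-slot assignment worth at least as much as every feasible $T$-slot assignment with at most $k$ links.

First we discretize the powers. Round each power up to a binary floating-point number with $O(\log(2/\delta))$ significant bits, or to $P_i^+$ if that is smaller. This lowers each SINR by a factor of at most $1+\delta/3$. After replacing $\sigma$ by $\sigma/(1+\delta/3)$ and $\delta$ by $\delta/3$, we may assume that each link has $(N/\delta)^{O(1)}$ power levels.

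The algorithm splits the nodes by admissible cuts until single nodes remain. The depth is at most $H=\lceil\log_{12/11}2n\rceil$. Each link is separated by exactly one cut, and we decide at that cut whether to pick it. Choose $\eps=\Theta(\delta/H)$ with
\begin{equation}\label{eq:eps}
e^{3\eps H}\le1+\delta/(1+\sigma),
\end{equation}
and take $m$ from \eqref{eq:m}.

Let $\Gamma$ consist of the binary floating-point numbers with $\lceil\log_2(1/\eps)\rceil+2$ significant bits between $\eps2^{-C'N}$ and $2^{C'N}$, for a large constant $C'$. Then $|\Gamma|=(N/\delta)^{O(1)}$.

The nodes outside a region $W$ of the recursion form at most $H$ \emph{pieces}, namely the siblings of $W$ and of its ancestors. An \emph{allowance} for $W$ is a $T$-tuple of functions on the receivers outside $W$. On each piece it must be a sketch of size $m$ for the parent of that piece, with coefficients in $\Gamma$.

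In the procedure below, $X$ holds the links picked at the ancestors of $W$, with their slots and powers. The allowance $U$ limits the power that $W$ may deliver to the outside. The tuple $V$ bounds the power arriving from the outside. The first call takes all nodes, $X=\emptyset$, the empty allowance and $V=0$.

\medskip
\noindent\textbf{Algorithm 1:} $\textsc{Solve}(W,X,U,V)$
\begin{enumerate}
\item If $W$ is a single node, return the empty assignment, except in the following two cases, where the call fails.
\begin{itemize}
\item The node is $s_j$, link $j\in X$ has slot $\tau$, and $f_j>U_\tau$ at some receiver.
\item The node is $r_i$, link $i\in X$ has slot $\tau$, and
\[
V_\tau(r_i)+\xi>\bigl(1+(1+\delta)/\sigma\bigr)f_i(r_i).
\]
\end{itemize}
\item Otherwise, enumerate all combinations of
\begin{itemize}
\item an admissible cut $(W_1,W_2)$;
\item an assignment $Y$ of at most $m$ links that have one end on each side;
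\item allowances $U^1$ for $W_1$ and $U^2$ for $W_2$, with $U^1+U^2\le U$ at all receivers outside $W$.
\end{itemize}
\item For each combination, call
\begin{gather*}
\textsc{Solve}(W_1,X\cup Y,U^1,V+U^2),\\
\textsc{Solve}(W_2,X\cup Y,U^2,V+U^1).
\end{gather*}
If both succeed, the union of $Y$ and their outputs is a candidate.
\item Return a candidate of maximum value. Fail if there is none.
\end{enumerate}

\begin{lemma}\label{lem:sound}
The assignment returned by the first call is $\delta$-feasible.
\end{lemma}

\begin{proof}
Consider the tree of calls that produced the output. In each slot, the picked senders of a region deliver at most its allowance to each outside receiver. This holds at the leaves by Step 1, and passes to parents by the test in Step 2.

The siblings along the path to a receiver $r_i$ partition all the other nodes. Hence $F_\tau(r_i)\le V_\tau(r_i)$ at that leaf. The second test in Step 1 now gives \eqref{eq:sinr} with threshold $\sigma/(1+\delta)$.
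\end{proof}

\begin{lemma}\label{lem:complete}
The first call returns a value at least that of any feasible $T$-slot assignment $S$ with at most $k$ links.
\end{lemma}

\begin{proof}
It suffices to exhibit choices that produce $S$ and pass all tests. Split each region by applying Theorem~\ref{thm:sep} to $S$. Let $Y$ consist of the links of $S$ that cross the cut, which is allowed by (S1).

A picked sender $s_j$ and a receiver $x$ are separated by a unique cut. Let $f_j^+(x)$ be the value provided by that cut. For a region $W$ and a receiver $x\notin W$, put
\[
\Phi^W_\tau(x)=\sum_{j\text{ in slot }\tau,\ s_j\in W}f_j^+(x).
\]
Outside $W$ we have $\Phi^W=\Phi^{W_1}+\Phi^{W_2}$.

We claim that a region $W$ at depth $h\ge1$ has an allowance $U^W$ with
\begin{equation}\label{eq:allow}
e^{2\eps(H-h)}\Phi^W\le U^W\le e^{2\eps(H-h+1)}\Phi^W.
\end{equation}
On each piece, apply (S3) to the picked senders in $W$, and scale the sketch by $e^{2\eps(H-h)}$. All basis functions and all nonzero values of $\Phi^W$ lie between $2^{-O(N)}$ and $2^{O(N)}$. So the coefficients are at most $2^{C'N}$, and rounding them up into $\Gamma$ costs a further factor of at most $1+\eps$. This proves the claim.

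By \eqref{eq:allow} and additivity, $U^{W_1}+U^{W_2}\le U^W$ outside $W$. The tests at senders pass because $f_j\le f_j^+$. At a picked receiver $r_i$ in slot $\tau$, use \eqref{eq:allow} and apply (S2) at each of its at most $H$ ancestors:
\[
V_\tau(r_i)\le e^{2\eps H}(1+\eps H)F_\tau(r_i)\le e^{3\eps H}F_\tau(r_i).
\]
By \eqref{eq:sinr} and \eqref{eq:eps},
\begin{align*}
V_\tau(r_i)+\xi&\le\Bigl(1+\frac{\delta}{1+\sigma}\Bigr)\Bigl(1+\frac1\sigma\Bigr)f_i(r_i)\\
&=\Bigl(1+\frac{1+\delta}{\sigma}\Bigr)f_i(r_i),
\end{align*}
so this test passes too.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm 1 finds a $\delta$-feasible $T$-slot assignment worth at least as much as every feasible $T$-slot assignment with at most $k$ links. Its running time is $2^{\tO(\delta^{-3}T^{1/\kappa}k^{1-1/\kappa})}$ in any metric space. With the second value of $m$, its running time in $\mathbb R^d$ is $2^{\tO(T^{1/d}k^{1-1/d})}$.
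\end{theorem}

\begin{proof}
Correctness follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}. A link of $Y$ or a term of a sketch can be chosen in $(N/\delta)^{O(1)}$ ways. Each call therefore makes $(N/\delta)^{O(Hm)}$ recursive calls. The depth is at most $H=O(\log n)$, so the total number of calls is $(N/\delta)^{O(H^2m)}$. Substitute \eqref{eq:m}.

Exact values of the gains are not needed. Every test compares sums of nonnegative terms. Replacing the basis functions by rational approximations of relative error $\eps$ adds a factor $1+O(\eps)$ per level, which is absorbed by reducing $\eps$ by a constant factor.
\end{proof}

\begin{corollary}\label{cor:mlls}
ML$^2$S can be solved with tolerance $\delta$ in time $2^{\tO(\delta^{-3}\OPT^{1/\kappa}n^{1-1/\kappa})}$ in any metric space, and in time $2^{\tO(\OPT^{1/d}n^{1-1/d})}$ in $\mathbb R^d$.
\end{corollary}

\begin{proof}
Use unit values and $k=n$. Try $T=1,2,\dots$ until all links are picked, which happens for some $T\le\OPT$.
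\end{proof}

The Euclidean exponent depends only polylogarithmically on $1/\delta$. Choosing, say, $\delta=n^{-10}$ gives exact solutions for all but a small set of thresholds.

\begin{corollary}
Fix an instance in $\mathbb R^d$, and let $\sigma$ range over a fixed compact interval of positive numbers. Outside at most $n$ intervals of the form $[\sigma'/(1+\delta),\sigma']$, an exactly feasible schedule of length $\OPT$ is found in time $2^{\tO(\OPT^{1/d}n^{1-1/d})}$.
\end{corollary}

\begin{proof}
For $T=1,\dots,n$, let $\sigma_T$ be the supremum of the thresholds for which $T$ slots suffice. If $\sigma$ lies in no interval $[\sigma_T/(1+\delta),\sigma_T]$, then $\sigma$ and $(1+\delta)\sigma$ have the same optimum. Apply Corollary~\ref{cor:mlls} with threshold $(1+\delta)\sigma$.
\end{proof}

\section{Fractional Demands}\label{sec:frac}

For FML$^2$S the length of the schedule does not enter the exponent. We use Theorem~\ref{thm:main} with $T=1$ as an approximate separation oracle, in the manner of \cite{gls,jansen}.

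\begin{theorem}\label{thm:frac}
Let $k\le n$ be a known upper bound on the size of an independent set. FML$^2$S can be solved with tolerance $\delta$ in time $2^{\tO(\delta^{-3}k^{1-1/\kappa})}$ in any metric space, and in time $2^{\tO(k^{1-1/d})}$ in $\mathbb R^d$.
\end{theorem}

\begin{proof}
Both independent and $\delta$-independent sets are closed under taking subsets, so demands may be over-covered. By duality, the optimal length $\ell^*$ is the maximum of $a\cdot y$ over all $y\ge0$ with $\sum_{i\in I}y_i\le1$ for every independent $I$.

For a target $z$, run the ellipsoid method \cite{gls} with the explicit constraints $0\le y\le1$ and $a\cdot y\ge z$. Given a point $y$ that satisfies them, call Theorem~\ref{thm:main} with values $y$. It returns a $\delta$-independent set $J$.
\begin{itemize}
\item If $\sum_{i\in J}y_i\le1$, then $y$ is dual feasible. Stop and conclude that $\ell^*\ge z$.
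\item Otherwise, return the cut $\sum_{i\in J}y_i\le1$.
\end{itemize}
If the first case never occurs, then after polynomially many calls the generated constraints are shown to be infeasible. By duality, the generated sets and the singletons then support a schedule of length less than $z$.

Binary search on $z$ yields polynomially many $\delta$-independent sets whose best schedule has length $\ell<\ell^*+2^{-b}$, for any chosen $b=N^{O(1)}$. Both $\ell$ and $\ell^*$ are optimal values of linear programs with $n$ rows, $0/1$ coefficients and right-hand side $a$. Their denominators are therefore at most $2^{N^{O(1)}}$. For large enough $b$ it follows that $\ell\le\ell^*$.
\end{proof}

Cases (a) and (c) of Theorem~\ref{thm:lower} show that these exponents are optimal under ETH. By the reduction above, the same holds for finding a maximum weight independent set with tolerance.

\section{Literature Review}\label{sec:review}

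Goussevskaia, Oswald and Wattenhofer \cite{gow} proved geometric SINR scheduling NP-hard by a reduction from Partition, which Xu, Cao and Li \cite{xcl} adapted to linear power. Theorem~\ref{thm:exact} is that reduction read under ETH.

Most later work concerns approximation. It includes constant factors for capacity \cite{hm,kess}, a constant factor for scheduling with linear power in Euclidean fading metrics \cite{ton}, and an $O(\log^*\Delta)$ factor for scheduling with power control, where $\Delta$ is the ratio of link lengths \cite{ht}.

Optimal schedules have been computed by inclusion--exclusion in exponential time \cite{hl,bhk}. The cutting-plane method of \cite{xcl} builds on the work of Capone et al.\ \cite{capone} on link activation.

For intersection graphs of balls, geometric separators \cite{mttv} lead to the ETH-tight exponent $1-1/d$ \cite{deberg}. The closest algorithmic result is that of Bir\'o et al.\ \cite{biro}, whose bound for coloring balls has the same shape as our Euclidean bound. Sidiropoulos and Sridhar \cite{ss} replaced $d$ by the fractal dimension of a Euclidean point set. The thinned grid in our appendix follows the idea of the corresponding lower bounds in \cite{sss}. None of these works treats cumulative interference. In Theorem~\ref{thm:sep} the point set is unrestricted, and the exponent $1-1/\kappa$ comes from the path loss alone.

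The Euclidean half of Theorem~\ref{thm:sep} uses the expansions of the fast multipole method \cite{gr}, whose interaction graphs have small separators \cite{teng}. The general half uses ball growing \cite{lr} and sensitivity sampling \cite{ls}. Dividing a distance by $D(s)D(x)$ is the sphericalization of a metric \cite{bk}. To our knowledge, the power-weighted bound \eqref{eq:theta} and its use with padded sketches for scheduling are new.

\section{Conclusions}\label{sec:concl}

With a small constant SINR tolerance and under ETH, fractional scheduling and scheduling in a bounded number of slots have running-time exponent exactly $1-1/\min\{\kappa,d\}$ in $\mathbb R^d$, and exactly $1-1/\kappa$ over all metric spaces. The polylogarithmic factors are large, so the algorithm is not meant as a practical solver.

Two questions remain. Our lower bounds use two slots, and we have not shown that the dependence on a growing number of slots is optimal. We also do not know the best dependence on $\delta$ in general metrics.

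\appendix

\subsection*{Proof of Theorem~\ref{thm:lower}}

The standard reduction from 3-SAT to Not-All-Equal 3-SAT has linear size. Under ETH, the latter problem with $\nu$ clauses therefore has no $2^{o(\nu)}$ algorithm. We draw such a formula on a grid, stretch the grid, and then place links on it.

\textbf{Grid systems.} A \emph{grid system} is a subgraph of the grid $\{0,\dots,g\}^d$ whose edges are to be colored with colors 1 and 2. An \emph{equality} vertex requires its edges to have the same color. Every other vertex $v$ is \emph{capped}. It gives weights $w_{v,e}$ to its edges, and requires each color to have total weight at most $c_v$. There are three kinds:
\begin{center}
\begin{tabular}{lcc}
kind&weights&$c_v$\\\hline
negation&$1,1$&1\\
crossing&$1,1,2,2$&3\\
clause&$1,1,1$&2
\end{tabular}
\end{center}
A crossing is satisfied exactly when each pair of edges of equal weight has different colors. For an equality vertex we set $w_{v,e}=1$ and $c_v=0$.

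\begin{lemma}\label{lem:grid}
From a formula with $\nu$ clauses one can build in polynomial time a grid system with $g=O(\nu^{1/(d-1)})$ and the following properties.
\begin{enumerate}
\item[(i)] If the formula is not-all-equal satisfiable, the system has a solution.
\item[(ii)] If a coloring satisfies all non-clause vertices and gives no clause vertex three edges of color 1, the formula is not-all-equal satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
For each clause, add the clause with all its literals negated. Let $b=\lceil(6\nu)^{1/(d-1)}\rceil$ and $[b]=\{1,\dots,b\}$. Regard the last axis as vertical. The \emph{ports} of a horizontal layer are the points $2p$ with $p\in[b]^{d-1}$, ordered along a Hamiltonian path of the grid $[b]^{d-1}$.

Assign the literal occurrences to the bottom ports, grouped by variable, and join consecutive ports of the same variable. Assign them also to the top ports, grouped by clause, and join the three ports of each clause in order. The middle one is the clause vertex.

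It remains to connect the two ports of each occurrence. Every permutation of $[b]^{d-1}$ is a product of $2d-3$ permutations that each change only one coordinate \cite{ab}. To see this, write $[b]^{d-1}=[b]\times Y$. Join the $Y$-coordinate of each source to that of its target, which gives a $b$-regular bipartite multigraph. Color its edges properly with $b$ colors. Now change the first coordinate to the color, permute $Y$ by induction, and correct the first coordinate.

Each factor takes $b+1$ layers. Suppose that it moves position $i$ of a line to position $i'$. In the vertical plane of that line, the path climbs column $2i$ to layer $i$, moves to column $2i'+1$, climbs to layer $b+1$, and steps to column $2i'$. These paths are edge-disjoint, and each vertex lies on at most two of them. Extend each path by one vertical edge at both ends to reach its ports.

A vertex on two paths becomes a crossing, with weight 1 on one path and weight 2 on the other. All remaining vertices are equality vertices, except that the vertex just above a bottom port may be a negation. Read color 1 as false, and choose these negations so that each path delivers the value of its literal. Then (i) is immediate. In (ii), every clause and its negated copy each contain a true literal.
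\end{proof}

\textbf{Layout.} Choose a rational $\zeta$ with
\[
0<\zeta\le d-1,\qquad\zeta<\kappa-1,\qquad\beta<\zeta/(1+\zeta).
\]
Put $\lambda=(d-1)/\zeta\ge1$, and let $K$ be a large integer constant. Below, $O(\cdot)$ and $o(\cdot)$ in field estimates refer to $K\to\infty$, uniformly in the formula.

Move each grid coordinate $i$ to $K^2\lfloor i^\lambda\rfloor$. The image of a vertex is a \emph{junction}. The \emph{wire} of an edge $e$ is its image, shortened at each end $v$ by $\lceil Kw_{v,e}^{-1/(\kappa-1)}\rceil$. The integer points of a wire are its \emph{emitter sites}, and the midpoints between consecutive ones are its \emph{probe sites}. Junctions also count as sites. The \emph{field} of a wire at a point $x$ is the sum of $\|sx\|^{-\kappa}$ over its emitter sites $s$.

Since $|i^\lambda-j^\lambda|\ge|i-j|^\lambda$, a ball of radius $r\ge1$ meets $O((1+r/K^2)^\zeta)$ grid lines. It therefore contains $O(r(1+r/K^2)^\zeta)$ sites. Summing over dyadic radii and using $1+\zeta<\kappa$, we get
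\begin{equation}\label{eq:tail}
\sum_{\text{sites }s:\ \|sx\|\ge r}\|sx\|^{-\kappa}=O(r^{1-\kappa})
\end{equation}
for $1/4\le r\le K^2$.

Let $u=K^{1-\kappa}/(\kappa-1)$. Different wires are $\Omega(K)$ apart, and a junction is at distance at least $K^2$ from every non-incident wire. From \eqref{eq:tail} and $\sum_{i\ge r}i^{-\kappa}\sim r^{1-\kappa}/(\kappa-1)$ we obtain:
\begin{enumerate}
\item[(F1)] At a junction $v$, an incident wire $e$ has field $(w_{v,e}+o(1))u$. All non-incident wires together have field $o(u)$.
\item[(F2)] At a site on a wire, all other wires together have field at most $C_0u$, with $C_0$ independent of $K$.
\end{enumerate}

\textbf{Case (a).} The \emph{budget} of a link is the largest interference under which it succeeds. Two links \emph{conflict} if they are not $\delta$-independent.

At each emitter site put an \emph{emitter}: a link of power 1, so short that it succeeds whatever else transmits. By \eqref{eq:tail}, a constant length suffices.

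A \emph{probe} is a link of small power $\eta$ whose length is chosen to give it a prescribed budget. This length tends to zero with $\eta$. Place probes as follows.
\begin{itemize}
\item At each probe site, put one probe with budget $2C_0u$.
\item At an equality junction, put one probe with budget $u/2$.
\item At a capped junction $v$, put two \emph{twin} probes with budget $(c_v+1/2)u$. Make them conflict by placing the sender of one very close to the receiver of the other.
\end{itemize}
Choose the constant $\eta$ after $K$. It can be taken so small that the probes, apart from a link's own twin, add only $o(u)$ interference, and their lengths change the fields in (F1) and (F2) by only $o(u)$. Tolerance $1/20$ multiplies budgets by $1.05$, so a junction's budget stays below $(c_v+0.7)u$.

Suppose that the grid system has a solution. Put the emitters of each wire in the slot given by its color, and its probes in the other slot. Put each equality probe in the slot not used by the emitters of its wires, and put twins in different slots. By (F1) and (F2), this schedule is feasible.

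Conversely, consider a $\delta$-feasible fractional schedule of length at most two for unit demands. Two conflicting links are each active for one unit of time, and never together. So the length is two, and exactly one of them is active at any time.

A wire probe conflicts with both neighboring emitters. Hence, in every set used by the schedule, a wire has either all of its emitters active or none. Give it color 1 in the first case and color 2 in the second.

By (F1), an equality probe is never active while an incident wire has color 1. Both events last one unit of time, so they are complementary. Thus the wires at an equality junction always agree.

At a capped junction one twin is always active, so color 1 has weight at most $c_v$. At a negation or a crossing, the time average of this weight is half the total weight, which equals $c_v$. Both colors therefore have weight $c_v$ at all times. So any set used by the schedule gives a coloring as in Lemma~\ref{lem:grid}(ii).

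\textbf{Case (b).} Take $\eta=1/M$ for an integer $M$. Replace each emitter by a cluster of $M$ links of power $\eta$, with distinct senders very close to the site. Make these links so short that they always succeed. All powers are now equal, and a solution of the grid system gives a feasible schedule as before.

In a $\delta$-feasible two-slot schedule, a wire probe shares its slot with at most an $O(u)$ fraction of each neighboring cluster. For large $K$ this fraction is below $1/2$. Hence all probes of a wire use the same slot, and a $1-O(u)$ fraction of each of its clusters uses the other slot. Call the latter slot the color of the wire.

A junction probe in slot $\tau$ then receives at least $(1-o(1))u$ times the weight of color $\tau$ at its vertex. So this weight is at most $c_v$. This applies to both colors at a capped vertex and to one color at an equality vertex. The coloring therefore solves the grid system.

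\textbf{Case (c).} Keep the emitters and probes of case (a), with their powers. Give every link of power $P$ the length $(P/c)^{1/\kappa}$, for a large constant $c$. This is a linear power assignment. Set $\xi=c/\sigma-7/2$, so that every link has budget $7/2$.

At distance 1 from each junction $v$, add two conflicting links of power $7/2-(c_v+1/2)u$. In a schedule of length two, exactly one of them is active at any time. This leaves the probes at $v$ a budget of $(c_v+1/2)u$, as in case (a). By \eqref{eq:tail}, the added links contribute $o(u)$ at other junctions and $o(1)$ on wires. Apart from their partner, they receive only $o(1)$.

Since $\kappa\ge2$, an emitter receives at most $2\sum_{i\ge1}i^{-2}+o(1)<7/2$. A wire probe conflicts with each neighboring emitter, because $2^\kappa\ge4$.

Choose $c$ so large that the link lengths change these estimates by $o(u)$. Then choose $\delta$ with $\delta c/\sigma\le u/10$, so that tolerance raises each budget by at most $u/10$. Both directions of case (a) now apply.

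\textbf{Size.} In all three cases each site carries a constant number of links. All estimates have constant margins, so rational coordinates with $O(\log n)$ bits suffice. There are $O(g^{d-1})$ grid lines, each of length $O(g^\lambda)$. Hence $n=O(\nu^{1+1/\zeta})$ and $n^\beta=o(\nu)$. An algorithm with running time $2^{O(n^\beta)}$ would contradict ETH. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}}

The textbook reduction from 3-SAT to Partition produces $q=O(\nu)$ positive integers $b_1,\dots,b_q$ with $O(\nu)$ bits each. We may assume that their sum is an even number $2B$.

Take $\xi=0$. At point $j$ of the line put a link whose power delivers $b_j\pm1/(8q)$ at the origin, and make it so short that it always succeeds. Near the origin put two twin probes with budget $B+1/2$. Make their power, and hence their length, so small that displacement and rounding cause a total error below $1/8$. All numbers need only $O(\nu)$ bits.

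The twins must use different slots. So two slots suffice exactly when the integers can be split into two parts, each of sum at most $B$. The instance has $q+2=O(\nu)$ links. \qed

\end{document}
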